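\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,float,cite}
\usepackage{algorithm,algpseudocode}

\newtheorem{dfn}{Definition}[section]
\newtheorem{lem}[dfn]{Lemma}
\newtheorem{thm}[dfn]{Theorem}
\theoremstyle{definition}
\newtheorem{asm}[dfn]{Assumption}
\newtheorem{exm}{Example}[section]
\newtheorem{rem}[dfn]{Remark}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SOL}{\mathrm{SOL}}
\allowdisplaybreaks

\title{An Exact Convergence Criterion for Projection and Proximal Methods with Variable Nonnegative Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We determine which sequences of nonnegative inertial parameters, with supremum below one, guarantee weak convergence of two basic methods in real Hilbert spaces. The first is the hyperplane projection method for variational inequalities whose operator is uniformly continuous on bounded sets and is either monotone, or pseudomonotone and sequentially weakly continuous. The second is the proximal point method with step sizes bounded away from zero. Each converges on all such solvable problems if and only if an explicit quadratic form built from the parameters is bounded above on the unit ball of $\ell^4$. When this fails, the projection method escapes to infinity for a smooth pseudomonotone operator on the plane, and the proximal method is unbounded for a linear monotone operator and suitable step sizes. The criterion allows several inertial terms and, under a nondegeneracy condition, variable relaxation. With one inertial term and no relaxation, every choice $\alpha_n\in[0,1/3]$ guarantees convergence, and a monotone sequence does so exactly when $\sum_n(\alpha_n-1/3)_+^2<\infty$.
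\end{abstract}

\section{Introduction}\label{Sec:Intro}

Throughout, $H$ is a real Hilbert space. Three properties of operators will be used.

\begin{dfn}
Let $X\subseteq H$. A mapping $F:H\to H$ is
\begin{itemize}
\item[{\rm(a)}] {\em monotone} on $X$ if $\ip{F(x)-F(y)}{x-y}\ge0$ whenever $x,y\in X$;
\item[{\rm(b)}] {\em pseudomonotone} on $X$ if, for $x,y\in X$, $\ip{F(x)}{y-x}\ge0$ implies $\ip{F(y)}{y-x}\ge0$;
\item[{\rm(c)}] {\em sequentially weakly continuous} if $x_n\rightharpoonup x$ implies $F(x_n)\rightharpoonup F(x)$.
\end{itemize}
\end{dfn}

Given a nonempty closed convex set $C\subseteq H$, the variational inequality VI$(F,C)$ asks for $x\in C$ with
\[
\ip{F(x)}{y-x}\ge0\qquad\forall y\in C.
\]
We write $\SOL$ for its set of solutions. The method of Solodov and Svaiter \cite{SS} finds, by a line search, a half-space that contains $\SOL$ and excludes the current point, and then projects. It needs no Lipschitz constant. A proximal step is also a projection onto a half-space containing all solutions. The inertial versions of both methods take their step from the extrapolated point
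\begin{equation}\label{one}
w_n=x_n+\alpha_n(x_n-x_{n-1}).
\end{equation}

Which sequences $(\alpha_n)$ may be used? For the proximal method, Alvarez and Attouch \cite{AA} proved weak convergence when $(\alpha_n)$ is nondecreasing and $0\le\alpha_n\le\alpha<1/3$. Alvarez \cite{Al} added relaxation and inexact projection steps. Attouch and Cabot \cite{AC} and Maul\'en, Fierro and Peypouquet \cite{MFP} gave more flexible sufficient conditions for variable parameters. A separate argument allows values close to $1$ if every second $\alpha_n$ vanishes \cite{MP,IH}. Extrapolation from several earlier iterates is studied in \cite{CG,MiKM}. One can also assume or enforce a condition on the iterates, such as $\sum_n\alpha_n\|x_n-x_{n-1}\|^2<\infty$ \cite{AA}; here we are concerned with conditions on the parameters alone.

Shehu, Iyiola, Li and Dong \cite{SILD} introduced \eqref{one} into the hyperplane projection method, for uniformly continuous monotone and pseudomonotone operators on affine sets. Their hypotheses require a nondecreasing sequence and imply $\sup_n\alpha_n<1/3$, although some of their experiments use $\alpha_n=0.6$. They ask how far the conditions on $(\alpha_n)$ can be weakened, how large the extrapolation can be made, and how it can be chosen adaptively without losing stability.

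We give a necessary and sufficient condition. In the case \eqref{one} it reads as follows. Let $0\le\alpha_n\le\alpha<1$ and put
\begin{equation}\label{beta}
\beta_n=\alpha_n+\alpha_n\alpha_{n+1}+\alpha_n\alpha_{n+1}\alpha_{n+2}+\cdots.
\end{equation}
The projection method converges weakly on all the monotone and pseudomonotone problems of Assumption~\ref{Ass:VI} if and only if there are numbers $g_n\in[0,1]$ such that
\begin{equation}\label{chain}
\sum_{n\ge2}\Big(\beta_n-\sqrt{(1-g_{n-1})g_n}\Big)_+^2<\infty,
\end{equation}
where $t_+=\max\{t,0\}$. The same condition characterizes convergence of the inertial proximal method for all maximal monotone operators with a zero and all step sizes bounded away from zero. Taking $g_n=1/2$ gives the bound $1/3$, with the endpoint included and no monotonicity required. Letting $g_n$ alternate between $0$ and $1$ gives alternated inertia. The excess need only be square summable: $\alpha_n=\frac13+\frac13n^{-s}$ guarantees convergence exactly when $s>1/2$. Theorem~\ref{main} gives the criterion for finitely many nonnegative inertial terms and variable relaxation.

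Two earlier results are of a similar exact type. For constant coefficients, Dahlquist \cite{Da} characterized the linear multistep methods that are stable for all monotone operators; the proximal method with $\alpha_n=1/3$ is the two-step backward differentiation formula. Santamaria \cite{Sa} characterized variable relaxation sequences for an extended Douglas--Rachford method without inertia. We know of no earlier characterization for variable inertia.

The sums \eqref{beta} are used in \cite{AC}, and sequences of the form $(1-g_{n-1})g_n$ are the chain sequences of Wall \cite{Wa}. The main new step is Lemma~\ref{quartic}. Near the boundary of the admissible parameters, the usual energy estimate has no quadratic dissipation left. But a sequence of projections can keep moving at a fixed distance from a solution only by turning, and turning dissipates energy at fourth order. A spiral in the plane shows that no more than this is lost in general.

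Section~\ref{Sec:Prelims} collects the tools, and Section~\ref{Sec:Method} states the methods and the criterion. Sufficiency is proved in Section~\ref{Sec:Conv} and necessity in Section~\ref{Sec:Div}. Section~\ref{Sec:Rate} treats rates, Section~\ref{Sec:Ex} works out examples, and Section~\ref{Sec:Final} lists what is left open.

\section{Preliminaries}\label{Sec:Prelims}

The facts in this paragraph and the next two lemmas can be found in \cite{BC}. The metric projection onto a nonempty closed convex set $C$ satisfies
\begin{equation}\label{proj}
\ip{x-P_Cx}{P_Cx-y}\ge0\qquad(x\in H,\ y\in C).
\end{equation}
If $A$ is maximal monotone and $\lambda>0$, then $(I+\lambda A)^{-1}$ is single-valued on $H$. If $f_n\in A(p_n)$, $p_n\rightharpoonup p$ and $f_n\to0$, then $0\in A(p)$.

\begin{lem}[Opial]\label{opial}
Let $\emptyset\ne S\subseteq H$. If $\|x_n-x\|$ converges for each $x\in S$ and all weak sequential cluster points of $(x_n)$ lie in $S$, then $(x_n)$ converges weakly to a point of $S$.
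\end{lem}

\begin{lem}[Minty]\label{minty}
If $F$ is continuous, $\bar x\in C$ and $\ip{F(x)}{x-\bar x}\ge0$ for all $x\in C$, then $\bar x\in\SOL$.
\end{lem}

For a sequence $a$, let $a_{\le N}$ and $a_{>N}$ be its restrictions to $n\le N$ and $n>N$, extended by zero. For a symmetric infinite matrix $G$ and a finitely supported real sequence $a$, write $G[a]=\sum_{j,n}G_{jn}a_ja_n$. For a finitely supported sequence $k$ in $H$, write $G[k]=\sum_{j,n}G_{jn}\ip{k_j}{k_n}$. If $\|G\|_\infty:=\sup_n\sum_j|G_{jn}|$ is finite, then $G$ is bounded on $\ell^2$.

The proof of the next lemma uses concavity in the variables $a_n^2$, a device familiar from \cite{BBL}.

\begin{lem}\label{dual}
Let $G$ be symmetric, with $\|G\|_\infty<\infty$ and $G_{jn}\ge0$ for $j\ne n$. Put $\Phi(a)=G[a]-\sum_na_n^4$. Among the sequences supported in a finite interval $I$, the function $\Phi$ has a maximizer $\xi^I$ with $0\le\xi^I_n\le\|G\|_\infty^{1/2}$. Moreover, the following are equivalent, with $a$ ranging over the finitely supported real sequences.
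\begin{itemize}
\item[{\rm(a)}] There is $K\ge0$ such that $G[a]\le K\|a\|_4^2$ for all $a$.
\item[{\rm(b)}] $\sup_a\Phi(a)<\infty$.
\item[{\rm(c)}] There is a nonnegative $q\in\ell^2$ such that $G[a]\le\sum_nq_na_n^2$ for all $a$.
\end{itemize}
\end{lem}

\begin{proof}
A maximizer $\xi$ exists by coercivity, and $\Phi(|\xi|)\ge\Phi(\xi)$, so we may take $\xi\ge0$. It satisfies $2\xi_n^3=(G\xi)_n$ for $n\in I$. At a largest coordinate this gives the stated bound. It also gives $\Phi(\xi)=\sum_n\xi_n^4$.

The Cauchy--Schwarz inequality gives (c)$\Rightarrow$(a), and (a) gives $\Phi\le K^2/4$. Assume (b). Let $\xi=\xi^{[1,N]}$, let $a$ be supported in $[1,N]$, and put $b_n=(\xi_n^2+ta_n^2)^{1/2}$ for $t>0$. Then $b_jb_n\ge\xi_j\xi_n+ta_ja_n$, with equality if $j=n$. Hence
\[
\Phi(\xi)\ge\Phi(b)\ge\Phi(\xi)+t\Big(G[a]-2\sum_n\xi_n^2a_n^2\Big)-t^2\sum_na_n^4.
\]
Letting $t\downarrow0$ yields $G[a]\le\sum_n2\xi_n^2a_n^2$. The sequence $(2\xi_n^2)$ has $\ell^2$ norm at most $2(\sup\Phi)^{1/2}$. A coordinatewise cluster point of these sequences as $N\to\infty$ is the required $q$.
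\end{proof}

\section{Inertial Projection-type Method}\label{Sec:Method}

Fix an integer $m\ge1$. Both methods have the form
\begin{equation}\label{scheme}
w_n=x_n+\sum_{i=1}^m\alpha_{n,i}(x_{n+1-i}-x_{n-i}),\qquad x_{n+1}=w_n+\rho_n(p_n-w_n)
\end{equation}
for $n\ge1$, with $x_n=x_1$ for $n\le1$. They differ only in how $p_n$ is obtained from $w_n$. The first assumption below is in force for the rest of the paper.

\begin{asm}\label{Ass:Par}
There are $\alpha,\varepsilon\in(0,1)$ such that, for all $n$ and $i$,
\begin{itemize}
\item[(a)] $\alpha_{n,i}\ge0$ and $\sum_{i=1}^m\alpha_{n,i}\le\alpha$;
\item[(b)] $\rho_n\ge\varepsilon$ and $\rho_n(1+\alpha_{n+1,1})\le2-\varepsilon$.
\end{itemize}
\end{asm}

If $\rho_n\equiv1$, then (b) follows from (a). The case $m=1$, $\rho_n\equiv1$ will be called the \emph{classical case}, and there we write $\alpha_n=\alpha_{n,1}$.

\begin{asm}\label{Ass:VI}
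The problem VI$(F,C)$ has the following properties.
\begin{itemize}
\item[(a)] $C$ is closed and convex, and $\SOL\ne\emptyset$.
\item[(b)] $F:H\to H$ is uniformly continuous on bounded sets.
\item[(c)] $F$ is monotone on $C$, or $F$ is pseudomonotone on $H$ and sequentially weakly continuous.
\end{itemize}
\end{asm}

\begin{algorithm}[H]
\caption{Projection method with variable inertia}\label{alg}
\begin{algorithmic}[1]
\State Take $\gamma,\sigma\in(0,1)$ and $x_1\in H$. For $n=1,2,\dots$ do Steps 2--4.
\State Form $w_n$ by \eqref{scheme}. Put $u_n=P_Cw_n$ and $r_n=u_n-P_C(u_n-F(u_n))$.
\State Put $y_n=u_n-\eta_nr_n$, with the largest $\eta_n\in\{1,\gamma,\gamma^2,\dots\}$ for which
\begin{equation}\label{armijo}
\ip{F(y_n)}{r_n}\ge\tfrac\sigma2\|r_n\|^2.
\end{equation}
\State Put $C_n=\{x\in C:\ip{F(y_n)}{x-y_n}\le0\}$ and $p_n=P_{C_n}w_n$. Form $x_{n+1}$ by \eqref{scheme}.
\end{algorithmic}
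\end{algorithm}

In the classical case with $C=H$ this is the iteration of \cite{SILD}. To handle a general $C$, we start the line search at $P_Cw_n$ and, as in \cite{SS}, intersect the half-space with $C$. The \emph{inertial proximal method} for a maximal monotone operator $A$ is \eqref{scheme} with
\begin{equation}\label{prox}
p_n=(I+\lambda_nA)^{-1}w_n,\qquad\inf_n\lambda_n>0.
\end{equation}

\begin{dfn}
A sequence of the form \eqref{scheme} is {\em separating} for $x^*\in H$ if $\ip{w_n-p_n}{p_n-x^*}\ge0$ for all $n$.
\end{dfn}

\begin{rem}\label{Rem:sep}
(a) Let Assumption~\ref{Ass:VI} hold. By \eqref{proj}, $\ip{F(u_n)}{r_n}\ge\|r_n\|^2$, so the line search terminates by continuity. Since $y_n\in C$, pseudomonotonicity gives $\SOL\subseteq C_n$. Thus Algorithm~\ref{alg} is well defined and, by \eqref{proj}, separating for every solution.

(b) The method \eqref{prox} is separating for every zero of $A$, because $w_n-p_n\in\lambda_nA(p_n)$.

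(c) Extragradient and splitting methods are often analysed through an inequality
\[
\|x_{n+1}-x^*\|^2\le\|w_n-x^*\|^2-\kappa_n\|x_{n+1}-w_n\|^2,\qquad\kappa_n>0.
\]
This says precisely that the sequence is separating with $\rho_n=2/(1+\kappa_n)$. So Lemma~\ref{bounded} below applies to those methods too.
\end{rem}

To state the criterion, we follow the effect of a single correction $p_j-w_j$ on the later steps. Define
\[
h_{jn}=0\ \ (n<j),\qquad h_{jj}=\rho_j,\qquad h_{jn}=\sum_{i=1}^m\alpha_{n,i}h_{j,n-i}\ \ (n>j),
\]
and put
\[
t_j=\sum_{l\ge j}h_{jl},\qquad c_{jn}=\sum_{l>n}h_{jl}\quad(n\ge j).
\]
Thus $t_j$ is the total displacement caused by a unit correction at step $j$, and $c_{jn}$ is the part still to come after step $n$. With $\theta=\alpha^{1/m}$, induction gives $0\le h_{jn}\le2\theta^{n-j}$. Consequently
\begin{equation}\label{coef}
0\le c_{j,n+1}\le c_{jn}\le K\theta^{n-j},\quad
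\varepsilon\le t_j-c_{jn}\le t_j\le K,\quad
t_j-c_{j,j+1}\le2-\varepsilon.
\end{equation}
Here and below, $K$ denotes a constant that depends only on the parameter sequences and may change from line to line. Define a symmetric matrix $G$ by
\begin{equation}\label{G}
G_{nn}=t_n(t_n-2),\qquad G_{jn}=G_{nj}=t_nc_{jn}\quad(j<n).
\end{equation}
By \eqref{coef}, it satisfies the hypotheses of Lemma~\ref{dual}.

\begin{dfn}\label{adm}
The parameters are {\em admissible} if $G[a]\le K\|a\|_4^2$ for some $K\ge0$ and all finitely supported real sequences $a$.
\end{dfn}

For a sequence of the form \eqref{scheme} and a point $x^*$, we use the notation
\begin{gather*}
k_n=p_n-w_n=a_ne_n,\qquad a_n=\|k_n\|,\qquad\|e_n\|=1,\\
z_n=x_1+\sum_{j<n}t_jk_j,\qquad s_n=-2t_n\ip{k_n}{p_n-x^*}.
\end{gather*}
The sequence is separating exactly when all $s_n\ge0$.

\begin{lem}\label{energy}
For all $n,N\ge1$,
\begin{gather}
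w_n=z_n-\sum_{j<n}c_{jn}k_j,\label{wz}\\
\|z_{N+1}-x^*\|^2+\sum_{n\le N}s_n=\|x_1-x^*\|^2+G[k_{\le N}],\label{en}\\
G[k_{\le N}]=G[a_{\le N}]-\sum_{j<n\le N}G_{jn}a_ja_n\|e_j-e_n\|^2.\label{turn}
\end{gather}
\end{lem}

\begin{proof}
Induction gives $x_{n+1}-x_n=\sum_{j\le n}h_{jn}k_j$, so $x_{n+1}=x_1+\sum_{j\le n}(t_j-c_{jn})k_j$. Subtracting $\rho_nk_n$ gives \eqref{wz}. Substitute $z_n=p_n-k_n+\sum_{j<n}c_{jn}k_j$ on the right of
\[
\|z_{n+1}-x^*\|^2-\|z_n-x^*\|^2=2t_n\ip{k_n}{z_n-x^*}+t_n^2a_n^2.
\]
The result is $-s_n+G_{nn}a_n^2+2\sum_{j<n}G_{jn}\ip{k_j}{k_n}$, and summation gives \eqref{en}. Finally, \eqref{turn} follows from $2\ip{e_j}{e_n}=2-\|e_j-e_n\|^2$.
\end{proof}

\begin{lem}\label{classical}
Consider the classical case. For a finitely supported real sequence $a$, put $v_1=0$ and $v_{n+1}=\alpha_nv_n+a_n$. Then
\begin{equation}\label{T}
G[a]=T[v]:=\sum_{n\ge2}\big(2\beta_nv_nv_{n+1}-v_n^2\big).
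\end{equation}
Admissibility is equivalent to a bound $T[v]\le K\|v\|_4^2$ for all finitely supported $v$, and also to \eqref{chain}.
\end{lem}

\begin{proof}
Here $t_n=1+\beta_{n+1}$, $\beta_n=\alpha_nt_n$ and $\sum_{j<n}c_{jn}a_j=\alpha_n\beta_{n+1}v_n$. Therefore
\begin{align*}
G_{nn}a_n^2+2\sum_{j<n}G_{jn}a_ja_n
&=(\beta_{n+1}^2-1)a_n^2+2\beta_n\beta_{n+1}a_nv_n\\
&=2\beta_nv_nv_{n+1}-v_{n+1}^2+\beta_{n+1}^2v_{n+1}^2-\beta_n^2v_n^2.
\end{align*}
Summation gives \eqref{T}. Both forms are continuous on $\ell^2$, and
\begin{equation}\label{norms}
(1-\alpha)\|v\|_p\le\|a\|_p\le(1+\alpha)\|v\|_p\qquad(p=2,4).
\end{equation}
This proves the first equivalence.

Put $\beta_n'=\sqrt{(1-g_{n-1})g_n}$. Since $2\beta_n'|v_nv_{n+1}|\le(1-g_{n-1})v_n^2+g_nv_{n+1}^2$, we have $T[v]\le2\|(\beta-\beta')_+\|_2\|v\|_4^2$. So \eqref{chain} implies admissibility.

Conversely, apply Lemma~\ref{dual} to $T$ and increase each $q_n$ by $2^{-n}$. The tridiagonal matrix with diagonal $1+q_n$ and off-diagonal entries $-\beta_n$ then has positive definite finite sections. Hence its pivots
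\[
d_2=1+q_2,\qquad d_{n+1}=1+q_{n+1}-\beta_n^2/d_n
\]
are positive. Set $g_{n-1}=1-d_n/(1+q_n)\in[0,1)$. Then $\beta_n=\beta_n'\sqrt{(1+q_n)(1+q_{n+1})}$, so
\begin{equation}\label{close}
0\le\beta_n-\beta_n'\le\tfrac12(q_n+q_{n+1}),
\end{equation}
which gives \eqref{chain}.
\end{proof}

\section{Convergence Analysis}\label{Sec:Conv}

In this section the parameters are admissible. We fix $q\in\ell^2$ as in Lemma~\ref{dual}(c). Then $Q=\operatorname{diag}(q)-G$ is bounded and positive semidefinite on $\ell^2$. For a separating sequence put
\[
D_N=\sum_{n\le N}s_n+Q[k_{\le N}].
\]
By \eqref{turn}, $Q[k_{\le N}]\ge Q[a_{\le N}]\ge0$. The matrix $Q$ need not be coercive, but $D_N$ still controls the fourth powers of the corrections.

\begin{lem}\label{quartic}
There is $K$ with the following property. If a sequence is separating for $0$, and $a_n\le R$ and $\|p_n\|\le R$ for $n\le N$, then
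\[
\sum_{n\le N}a_n^4\le K(R^4+R^2D_N).
\]
\end{lem}

\begin{proof}
Replace $k_n$ by $0$ for $n>N$; the new sequence is still separating. Put
\[
\delta_n=s_n+(Qa)_n^2+\sum_{j\ne n}G_{jn}a_ja_n\|e_j-e_n\|^2.
\]
From \eqref{turn} and $\|Qa\|_2^2\le\|Q\|\,Q[a]$ we get $\sum_n\delta_n\le KD_N$.

\medskip\noindent\textbf{Step 1: reduction to a local estimate.}
For an integer $\ell\ge1$, call $\nu$ an \emph{$\ell$-peak} if $a_\nu>0$ and $a_j\le\exp(|j-\nu|/\ell)\,a_\nu$ for all $j$. We claim that for some $\ell$, depending only on the parameters, every $\ell$-peak $\nu\ge\ell$ satisfies
\begin{equation}\label{local}
a_\nu^4\le\ell R^2\sum_{|j-\nu|<\ell}\delta_j.
\end{equation}
This implies the lemma. Indeed, if $a_j>0$, choose $\nu$ to maximize $\exp(-|j-\nu|/\ell)\,a_\nu$. By the triangle inequality $\nu$ is an $\ell$-peak, and $a_j\le\exp(-|j-\nu|/\ell)\,a_\nu$. So $\sum_ja_j^4$ is at most a constant times the sum of $a_\nu^4$ over the peaks. By \eqref{local}, the latter sum is at most $\ell R^4+2\ell^2R^2\sum_j\delta_j$.

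\medskip\noindent\textbf{Step 2: passage to a limit.}
Suppose the claim is false. For each $\ell$, choose a sequence, a number $R$ and an $\ell$-peak $\nu\ge\ell$ that violate \eqref{local}. Rescale so that $a_\nu=1$, whence $R\ge1$, and shift the indices so that $\nu$ becomes $0$. As $\ell\to\infty$,
\begin{equation}\label{small}
R^2\delta_n\to0\qquad\text{for each fixed }n\in\mathbb Z.
\end{equation}
Along a subsequence, the shifted numbers $a_n,t_n,c_{jn},G_{jn}$ converge for all indices in $\mathbb Z$. Denote the limits by $\bar a_n,\bar t_n,\bar c_{jn},\bar G_{jn}$. They satisfy \eqref{coef}, \eqref{G} and $0\le\bar a_n\le\bar a_0=1$.

For large $\ell$ we have $a_j\le\theta^{-|j|/2}$ for all $j$, so by \eqref{coef} we may pass to the limit in sums weighted by $c_{jn}$ or $G_{jn}$. The shifted $q_n$ tend to $0$, because $\nu\ge\ell$. Thus \eqref{small} gives
\begin{equation}\label{null}
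(\bar G\bar a)_n=0\qquad(n\in\mathbb Z).
\end{equation}

Join $j<n$ by an edge if $\bar c_{jn}>0$, and let $I$ be the connected component of $0$. Since $\bar c_{jn}$ is nonincreasing in $n$, the set $I$ is an interval. If $\bar a_n=0$, then \eqref{null} forces $\bar a$ to vanish at all neighbours of $n$. Hence $\bar a_n>0$ on $I$.

\medskip\noindent\textbf{Step 3: the limit moves along a line.}
Applying \eqref{small} along a path of edges gives $R\|e_n-e_0\|\to0$ for $n\in I$. For such $n$ and large $\ell$ we have $k_n\ne0$, so $\|p_n\|\le R$. Therefore
\[
|\ip{e_0}{p_n}|\le R\|e_n-e_0\|+\frac{s_n}{2t_na_n}\to0.
\]
By \eqref{wz}, $\ip{e_0}{z_n}$ then converges to
\begin{equation}\label{zeta}
\zeta_n=\sum_{j\in I,\ j<n}\bar c_{jn}\bar a_j-\bar a_n\qquad(n\in I).
\end{equation}
These numbers are bounded, and $\zeta_{n+1}=\zeta_n+\bar t_n\bar a_n$ when $n,n+1\in I$. So $L=\sum_{n\in I}\bar t_n\bar a_n$ is finite and positive. Put $\zeta_-=\inf_{n\in I}\zeta_n$. By \eqref{zeta},
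\[
(\zeta_n+\bar t_n\bar a_n)^2-\zeta_n^2=\bar G_{nn}\bar a_n^2+2\sum_{j\in I,\ j<n}\bar G_{jn}\bar a_j\bar a_n.
\]
Sum over $n\in I$; all the series converge absolutely. By \eqref{null} we obtain $(\zeta_-+L)^2-\zeta_-^2=0$, that is, $L=-2\zeta_-$.

\medskip\noindent\textbf{Step 4: contradiction.}
If $I$ were unbounded below, then $\bar a_n\to0$ as $n\to-\infty$, and \eqref{zeta} would give $\zeta_-=0$ and $L=0$. So $I$ has a least element $b$. Then $\zeta_-=-\bar a_b$ and $L=2\bar a_b$. Equation \eqref{null} at $b$ reads
\[
0=\bar t_b(\bar t_b-2)\bar a_b+\sum_{n\in I,\ n>b}\bar t_n\bar c_{bn}\bar a_n
=\bar t_b(L-2\bar a_b)-\sum_{n\in I,\ n>b}(\bar t_b-\bar c_{bn})\bar t_n\bar a_n.
\]
Every term of the last sum is positive, so $I=\{b\}$. Hence $\bar c_{b,b+1}=0$, and $L=2\bar a_b$ gives $\bar t_b=2$. This contradicts the last inequality in \eqref{coef}.
\end{proof}

\begin{lem}\label{bounded}
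Let $(x_n)$ be separating for $x^*$. Then $\sum_n\|p_n-w_n\|^4<\infty$, $w_n-x_n\to0$, and $\|x_n-x^*\|$ has a finite limit.
\end{lem}

\begin{proof}
We may assume $x^*=0$. By \eqref{en},
\begin{equation}\label{M}
\|z_{N+1}\|^2+D_N=M_N:=\|x_1\|^2+\sum_{n\le N}q_na_n^2.
\end{equation}
Since $M_N$ is nondecreasing, $\|z_n\|^2\le M_N$ for $n\le N+1$. As $t_nk_n=z_{n+1}-z_n$, relations \eqref{coef} and \eqref{wz} show that $a_n$ and $\|p_n\|$ are at most $K\sqrt{M_N}$ for $n\le N$. Lemma~\ref{quartic} now gives $\sum_{n\le N}a_n^4\le K^2M_N^2$. Hence, for $N\ge n_0$,
\[
M_N\le M_{n_0}+K\|q_{>n_0}\|_2\,M_N.
\]
Choose $n_0$ with $K\|q_{>n_0}\|_2\le1/2$. It follows that $M_N$ is bounded, hence convergent, and that $\sum_na_n^4<\infty$ and $\sum_ns_n<\infty$.

For $N'>N$, positive semidefiniteness of $Q$ gives
\[
Q[k_{\le N'}]\ge Q[k_{\le N}]-2\sum_{j\le N<n}G_{jn}a_ja_n.
\]
The last sum tends to $0$ as $N\to\infty$, by \eqref{coef} and $a_n\to0$. So the bounded sequence $Q[k_{\le N}]$ has equal lower and upper limits. By \eqref{M}, $\|z_n\|$ converges. Finally, $k_n\to0$ implies that $w_n-z_n$, $z_{n+1}-z_n$ and $x_{n+1}-w_n$ tend to $0$. This gives the remaining assertions.
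\end{proof}

\begin{lem}\label{cluster}
Under Assumption~\ref{Ass:VI}, every weak sequential cluster point of the sequence $(x_n)$ of Algorithm~\ref{alg} belongs to $\SOL$.
\end{lem}

\begin{proof}
This follows the usual argument; compare \cite{SILD}. By Lemma~\ref{bounded}, $(w_n)$ is bounded and $a_n\to0$. Since $F$ is bounded on bounded sets, $(u_n)$, $(F(u_n))$, $(r_n)$ and $(F(y_n))$ are bounded. As $p_n\in C$, both $\|u_n-w_n\|$ and $\|u_n-p_n\|$ are at most $a_n$. By \eqref{armijo} and $p_n\in C_n$,
\[
\tfrac\sigma2\eta_n\|r_n\|^2\le\ip{F(y_n)}{u_n-y_n}\le\ip{F(y_n)}{u_n-p_n}\to0.
\]
Suppose that $\|r_n\|$ stays away from $0$ along a subsequence. There $\eta_n\to0$, and rejection of the step $\eta_n/\gamma$ gives
\[
\|F(u_n)-F(u_n-\gamma^{-1}\eta_nr_n)\|\ge(1-\tfrac\sigma2)\|r_n\|,
\]
contrary to uniform continuity. Thus $r_n\to0$. By \eqref{proj}, $\ip{F(u_n)-r_n}{x-u_n+r_n}\ge0$ for $x\in C$, so
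\begin{equation}\label{liminf}
\liminf_n\,\ip{F(u_n)}{x-u_n}\ge0\qquad(x\in C).
\end{equation}

Pass to a subsequence with $x_n\rightharpoonup\bar x$. Then $u_n\rightharpoonup\bar x\in C$. If $F$ is monotone on $C$, then \eqref{liminf} and Lemma~\ref{minty} give $\bar x\in\SOL$.

In the pseudomonotone case, Lemma~\ref{minty} applies unless $\ip{F(x)}{\bar x-x}>0$ for some $x\in C$. If there is such an $x$, continuity yields $\delta>0$ such that, for all large $n$, $\ip{F(x')}{u_n-x'}\ge0$ whenever $\|x'-x\|\le\delta$. Then $\ip{F(u_n)}{u_n-x'}\ge0$ for these $x'$, so $\ip{F(u_n)}{u_n-x}\ge\delta\|F(u_n)\|$. By \eqref{liminf}, $F(u_n)\to0$. Weak continuity gives $F(\bar x)=0$, and again $\bar x\in\SOL$.
\end{proof}

\begin{thm}\label{suff}
Let the parameters satisfy Assumption~\ref{Ass:Par} and be admissible.
\begin{itemize}
\item[{\rm(a)}] Under Assumption~\ref{Ass:VI}, Algorithm~\ref{alg} converges weakly to a point of $\SOL$.
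\item[{\rm(b)}] If $A$ is maximal monotone and has a zero, the method \eqref{prox} converges weakly to a zero of $A$.
\end{itemize}
\end{thm}

\begin{proof}
Part (a) follows from Remark~\ref{Rem:sep} and Lemmas~\ref{bounded}, \ref{cluster} and \ref{opial}. In (b), Lemma~\ref{bounded} gives $p_n-x_n\to0$ and $A(p_n)\ni-k_n/\lambda_n\to0$. So all weak sequential cluster points are zeros of $A$, and Lemma~\ref{opial} applies.
\end{proof}

\begin{rem}\label{Rem:adapt}
The proof concerns one run at a time. The parameters may therefore depend on the iterates, provided that the sequences actually used satisfy Assumption~\ref{Ass:Par} and are admissible.
\end{rem}

\section{Divergence Analysis}\label{Sec:Div}

We first choose the lengths of the corrections, then their directions, and finally an operator that produces them. As in Lemma~\ref{dual}, $\Phi(a)=G[a]-\sum_na_n^4$.

\begin{lem}\label{lengths}
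Suppose that the parameters are not admissible, and let $n_0\ge1$. There are a constant $K_0$ and a bounded nonnegative sequence $a^*$, vanishing for $n<n_0$, such that every sequence $a$ with $0\le a_n-a_n^*\le2^{-n}$ satisfies
\[
\inf_N\Phi(a_{\le N})\ge-K_0,\qquad\lim_{N\to\infty}\Phi(a_{\le N})=\infty.
\]
\end{lem}

\begin{proof}
If $\xi$ is finitely supported and $0\le\xi_n\le\|G\|_\infty^{1/2}$, then for every $N$,
\begin{equation}\label{cross}
0\le\Phi(\xi)-\Phi(\xi_{\le N})-\Phi(\xi_{>N})=2\sum_{j\le N<n}G_{jn}\xi_j\xi_n\le K.
\end{equation}
By Lemma~\ref{dual}, $\Phi(\xi^{[1,N]})\to\infty$. By \eqref{cross}, also $\Phi(\xi^{[n,N]})\to\infty$ for each fixed $n$. So we can divide $[n_0,\infty)$ into consecutive finite intervals $I$ with $\Phi(\xi^I)\ge1$. Let $a^*$ be the concatenation of these $\xi^I$.

Maximality gives $\Phi(\xi^I)\ge\Phi(\xi^I_{>N})$, so $\Phi(\xi^I_{\le N})\ge-K$ by \eqref{cross}. The left inequality in \eqref{cross} now shows that $\Phi(a^*_{\le N})+K$ is at least the number of intervals contained in $[1,N]$. The partial derivatives of $\Phi$ are uniformly bounded on uniformly bounded sequences. Hence replacing $a^*$ by $a$ changes $\Phi(a^*_{\le N})$ by at most a constant.
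\end{proof}

Identify $\mathbb R^2$ with $\mathbb C$, and consider \eqref{scheme} with
\begin{equation}\label{rot}
p_n=\frac{w_n}{1-\mathrm i\tau_n},\qquad\tau_n\ge0.
\end{equation}
The point $p_n$ is the projection of $w_n$ onto the line $\mathbb R(1+\mathrm i\tau_n)w_n$. We have $k_n=\mathrm i\tau_np_n$, so the sequence is separating for $0$ with $s_n=0$. As $\tau_n$ increases, $|k_n|$ increases strictly through the interval $[0,|w_n|)$.

\begin{lem}\label{spiral}
Given $b,K_0>0$, there is $\Lambda>0$ with the following property. Let $0\le a_n\le b$ for all $n$ and $\Phi(a_{\le N})\ge-K_0$ for all $N$. Starting from $x_1=\Lambda$, one can choose $\tau_n\in[0,1]$ successively in \eqref{rot} so that $|k_n|=a_n$, and then
\[
|z_{N+1}|^2\ge\Lambda^2+\Phi(a_{\le N})\qquad(N\ge1).
\]
\end{lem}

\begin{proof}
Suppose that $N-1$ steps have been constructed and that $|z_n|\ge\Lambda/2$ for $n\le N$. By \eqref{wz}, $|w_n-z_n|\le Kb$. If $\Lambda$ is large, then $\Lambda\ge4b$ and $|w_n|\ge\Lambda/4+b$ for $n\le N$. So $\tau_N$ exists, $|p_n|\ge\Lambda/4$, and $\tau_n=a_n/|p_n|\le1$.

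Put $\mu_n=\sum_{l\le n}\theta^{n-l}a_l\ge a_n$. We have $|p_n-z_n|\le K\mu_n$ and $|z_{n+1}-z_n|\le K\mu_n$. With $e_n=\mathrm ip_n/|p_n|$, it follows that
\[
|e_j-e_n|\le\frac8\Lambda|p_j-p_n|\le\frac K\Lambda\sum_{l=j}^n\mu_l\qquad(j<n\le N).
\]
H\"older's inequality and Young's convolution inequality now give
\begin{align*}
\sum_{j<n\le N}G_{jn}a_ja_n|e_j-e_n|^2
&\le\frac K{\Lambda^2}\sum_{j<n\le N}\theta^{n-j}\Big(\sum_{l=j}^n\mu_l\Big)^4\\
&\le\frac K{\Lambda^2}\sum_{d\ge1}\theta^d(d+1)^4\sum_{l\le N}\mu_l^4
\le\frac K{\Lambda^2}\sum_{l\le N}a_l^4.
\end{align*}
Take $\Lambda^2$ at least as large as the last constant $K$ and as $2K_0$. Then \eqref{en} and \eqref{turn} give the asserted inequality. In particular $|z_{N+1}|\ge\Lambda/2$, and the induction continues.
\end{proof}

\begin{thm}\label{nec}
Let the parameters satisfy Assumption~\ref{Ass:Par} and fail to be admissible.
\begin{itemize}
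\item[{\rm(a)}] There are a pseudomonotone $C^\infty$ operator $F$ on $C=\mathbb R^2$ with $\SOL=\{0\}$, and a point $x_1$, such that Algorithm~\ref{alg} gives $\|x_n\|\to\infty$ for all $\gamma,\sigma\in(0,1)$.
\item[{\rm(b)}] There are a bounded skew-adjoint linear operator $A$ on a separable Hilbert space, step sizes $\lambda_n\ge1$ and a point $x_1$ for which the method \eqref{prox} is unbounded.
\end{itemize}
\end{thm}

\begin{proof}
(a) Apply Lemma~\ref{lengths} with $n_0=1$. One value of $\Lambda$ in Lemma~\ref{spiral} serves for all choices of $a_n\in(a_n^*,a_n^*+2^{-n})$. Each choice gives $\tau_n\in(0,1]$ and $|z_n|,|w_n|,|x_n|\to\infty$. Put $y_n=(1+\mathrm i\tau_n)w_n$.

We choose the $a_n$ one after another. With the earlier choices fixed, varying $a_n$ moves $y_n$ injectively along a line. It moves $w_{n+1}$ injectively along a circle, because $w_{n+1}$ is a fixed vector plus $(t_n-c_{n,n+1})k_n$. By excluding finitely many values at each step, we make the $w_n$ pairwise distinct and different from all the $y_j$.

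The points $w_n$ and $y_n$ tend to infinity. Using bump functions with disjoint supports, we can therefore find a $C^\infty$ function $\psi:\mathbb C\to(0,1]$ with $\psi(w_n)=\tau_n$ and $\psi(y_n)=1$. Define
\[
F(x)=-\mathrm i\,\psi(x)\,x.
\]
Both $\ip{F(x)}{y-x}$ and $\ip{F(y)}{y-x}$ are positive multiples of $\ip{-\mathrm ix}{y}$. So $F$ is pseudomonotone, and its only zero is $0$.

At $w_n$, the algorithm computes $r_n=-\mathrm i\tau_nw_n$, and its first trial point is $y_n$. Since
\[
\ip{F(y_n)}{r_n}=\tau_n|w_n|^2\ge|r_n|^2>0,
\]
this point is accepted and $w_n\notin C_n$. The boundary of $C_n$ is the line $\mathbb Ry_n$, so the projection is given by \eqref{rot}. By induction the algorithm generates the sequence that we constructed.

(b) For the recursion \eqref{scheme}, \eqref{rot} we have $x_{N+1}=\Pi_N(\tau_1,\dots,\tau_N)\,x_1$, where $\Pi_N$ is continuous. We construct numbers $\omega_l\in(0,1]$ and the step sizes in stages $l=1,2,\dots$

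Suppose that $\lambda_n$ has been fixed for $n<n_0$. Lemmas~\ref{lengths} and \ref{spiral} give $N\ge n_0$ and $\tau_{n_0},\dots,\tau_N>0$ with
\[
|\Pi_N(0,\dots,0,\tau_{n_0},\dots,\tau_N)|>l.
\]
Set $\lambda_n=\tau_n/\omega_l$ for $n_0\le n\le N$. If $\omega_l$ is small enough, these $\lambda_n$ are at least $1$, and $|\Pi_N(\lambda_1\omega_l,\dots,\lambda_N\omega_l)|>l$ by continuity. The next stage starts at $N+1$.

Regard $\ell^2(\mathbb N;\mathbb C)$ as a real Hilbert space, and let $A$ multiply the $l$-th coordinate by $-\mathrm i\omega_l$. In that coordinate, \eqref{prox} is \eqref{rot} with $\tau_n=\lambda_n\omega_l$. So the norms of the bounded linear maps $x_1\mapsto x_n$ are unbounded in $n$. The uniform boundedness principle provides the required $x_1$.
\end{proof}

The operator in (a) satisfies Assumption~\ref{Ass:VI}, and the operator in (b) is maximal monotone. Lemma~\ref{bounded} and Theorems~\ref{suff} and \ref{nec} therefore give our main result.

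\begin{thm}\label{main}
Under Assumption~\ref{Ass:Par}, the following are equivalent.
\begin{itemize}
\item[{\rm(a)}] The parameters are admissible in the sense of Definition~\ref{adm}.
\item[{\rm(b)}] Every separating sequence, in every real Hilbert space, is bounded.
\item[{\rm(c)}] Algorithm~\ref{alg} converges weakly to a solution for every problem satisfying Assumption~\ref{Ass:VI} and every $x_1$.
\item[{\rm(d)}] The inertial proximal method converges weakly to a zero for every maximal monotone operator with a zero on a real Hilbert space, all step sizes with $\inf_n\lambda_n>0$, and every $x_1$.
\end{itemize}
In the classical case they are also equivalent to \eqref{chain}.
\end{thm}

\section{Rate of Convergence}\label{Sec:Rate}

As in \cite{SILD}, we measure progress by $\|x_{n+1}-w_n\|$. The $O(1/n)$ estimate of that paper holds for arbitrary parameters in $[0,\alpha]$ with $\alpha<1/3$. For general admissible parameters, separation gives a slower rate.

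\begin{thm}
Let Assumption~\ref{Ass:Par} hold and let $(x_n)$ be separating for $x^*$.
\begin{itemize}
\item[{\rm(a)}] In the classical case with $0\le\alpha_n\le\alpha<1/3$,
\[
\min_{1\le i\le n}\|x_{i+1}-w_i\|^2\le\frac{(1-\alpha)(1+\alpha)^2}{1-3\alpha}\cdot\frac{\|x_1-x^*\|^2}{n}.
\]
\item[{\rm(b)}] For all admissible parameters, $\min_{1\le i\le n}\|x_{i+1}-w_i\|^2=o(n^{-1/2})$.
\end{itemize}
The exponent in {\rm(b)} is optimal for separating sequences, already in the classical case with $\alpha_n\equiv1/3$.
\end{thm}

\begin{proof}
In (a) we have $\beta_n\le\alpha/(1-\alpha)$. By \eqref{T} and \eqref{norms},
\[
G[a_{\le n}]\le-\frac{1-3\alpha}{(1-\alpha)(1+\alpha)^2}\sum_{i\le n}a_i^2.
\]
On the other hand, \eqref{en} and \eqref{turn} give $G[a_{\le n}]\ge-\|x_1-x^*\|^2$. This proves (a). Part (b) follows from $\sum_na_n^4<\infty$.

For optimality, let $\alpha_n\equiv1/3$ and $a_n=n^{-s}$ with $s>1/4$. Then $\beta_n=1/2$ and $T[v]=-\frac12\sum_n(v_{n+1}-v_n)^2$. The sequence $v$ associated with $a_{\le N}$ has total variation at most $3$. Hence $\Phi(a_{\le N})$ is bounded below, and Lemma~\ref{spiral} gives a separating sequence with $\|x_{n+1}-w_n\|^2=n^{-2s}$.
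\end{proof}

\section{Examples}\label{Sec:Ex}

The first four examples concern the classical case, with $0\le\alpha_n\le\alpha<1$.

\begin{exm}[The value $1/3$]
Put $b_n=\alpha_n-\frac13$. \emph{If $\sum_n(b_n)_+^2<\infty$, then $(\alpha_n)$ is admissible. For monotone sequences the converse also holds.}

Indeed, $\beta_n-\frac12=\alpha_n(\beta_{n+1}-\frac12)+\frac32b_n$, so
\[
\beta_n-\tfrac12=\tfrac32\sum_{l\ge n}\alpha_n\cdots\alpha_{l-1}\,b_l,
\]
where the empty product is $1$. If $b_+\in\ell^2$, then $(\beta-\frac12)_+\in\ell^2$, and \eqref{chain} holds with $g_n=1/2$.

Now let $(\alpha_n)$ be monotone and $b_+\notin\ell^2$. Then $\beta_n-\frac12\ge b_n>0$ for all $n$ beyond some $n_0\ge2$. Take $v_n=\sqrt{b_n}$ on $[n_0,N]$ and $v_n=0$ elsewhere, and put $B_N=\sum_{n=n_0}^Nb_n^2=\|v\|_4^4$. By monotonicity,
\[
T[v]=2\sum_n(\beta_n-\tfrac12)v_nv_{n+1}-\tfrac12\sum_n(v_{n+1}-v_n)^2\ge2B_N-O(1).
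\]
Since $B_N\to\infty$, this is not $O(\sqrt{B_N})$. In particular, no constant greater than $1/3$ is admissible.
\end{exm}

\begin{exm}[The largest average extrapolation]\label{avg}
Testing $T$ with $v_n=1$ for $2\le n\le N+1$ shows that every admissible sequence satisfies
\[
\frac1N\sum_{n\le N}\beta_n\le\frac12+O(N^{-1/2}).
\]
Inertia multiplies the total effect of the $n$-th correction by $t_n=1+\beta_{n+1}$. So no admissible schedule achieves an asymptotic average factor above $3/2$, and $\alpha_n\equiv1/3$ attains this value.
\end{exm}

\begin{exm}[Period two]
Let $\alpha_n$ alternate between $a$ and $b$. \emph{This sequence is admissible if and only if}
\[
a+b+3ab\le1.
\]
Indeed, $\beta_n+\beta_{n+1}=(a+b+2ab)/(1-ab)$. If this is at most $1$, then $2v_nv_{n+1}\le v_n^2+v_{n+1}^2$ gives $T\le0$. Otherwise Example~\ref{avg} excludes admissibility. The cases $a=b$ and $b=0$ are constant and alternated inertia.
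\end{exm}

\begin{exm}[A safeguard for adaptive rules]
At step $n$, compute $\beta_2,\dots,\beta_n$ as if all later parameters were zero. Accept a proposed $\alpha_n\in[0,\alpha]$ if the tridiagonal matrix with diagonal $1$ and off-diagonal entries $-\beta_2,\dots,-\beta_n$ is positive semidefinite. If the earlier values were accepted, the value $0$ is always accepted. Letting $n\to\infty$ shows that every accepted sequence has $T\le0$. By Remark~\ref{Rem:adapt}, any rule for proposing $\alpha_n$ may be combined with this test.

The test loses only a square-summable amount. Given an admissible $(\alpha_n)$, take $\beta_n'<1$ as in \eqref{close} and put $\alpha_n'=\beta_n'/(1+\beta_{n+1}')$ for $n\ge2$. Since $\alpha_n=\beta_n/(1+\beta_{n+1})$, we have $\sum_n(\alpha_n-\alpha_n')^2<\infty$, and hence $\sup_n\alpha_n'<1$. The sums \eqref{beta} for $(\alpha_n')$ are the $\beta_n'$, whose form $T$ is nonpositive. Truncation only decreases these sums, so $(\alpha_n')$ passes the matrix test at every step.
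\end{exm}

\begin{exm}[Several constant terms with relaxation]
Let $\alpha_{n,i}=\chi_i$ and $\rho_n=\rho$ satisfy Assumption~\ref{Ass:Par}. Put $X=\sum_i\chi_i$ and $Y=\sum_ii\chi_i$. \emph{These parameters are admissible if and only if}
\[
\rho\,\big[2Y+(1-X)(1-2X)\big]\le2(1-X)^2.
\]
Here $\sum_dh_{j,j+d}\,\zeta^d=\rho/(1-\sum_i\chi_i\zeta^i)$. So $t_j=t:=\rho/(1-X)$ and
\[
c:=\sum_{d\ge1}c_{j,j+d}=\frac{\rho Y}{(1-X)^2}-t+\rho.
\]
The stated inequality is $t-2+2c\le0$. If it holds, then $G\le0$ by diagonal dominance. If it fails, the indicator $a$ of $[1,N]$ has $G[a]=Nt(t-2+2c)-O(1)$, while $\|a\|_4^2=\sqrt N$. For $m=1$ this is the relation between inertia and relaxation found in \cite{AC}, now with equality allowed.
\end{exm}

\section{Final Remarks}\label{Sec:Final}

Under Assumption~\ref{Ass:Par}, one inequality decides whether a parameter sequence guarantees convergence of the projection method and of the proximal method. Any sufficient condition on the parameters alone that is valid for the classes in Theorem~\ref{main} must imply it.

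Larger parameters therefore require further information about the problem or the iterates. Our counterexample for Algorithm~\ref{alg} is pseudomonotone, and our counterexample for the proximal method uses variable step sizes. We do not claim that admissibility is necessary for Algorithm~\ref{alg} restricted to monotone operators, or for the proximal method with a constant step size. We have also not treated negative inertial coefficients, or the regime $\alpha_n\to1$, $\rho_n\to0$ considered in \cite{AC}.

\begin{thebibliography}{99}

\bibitem{Al} F. Alvarez, Weak convergence of a relaxed and inertial hybrid projection-proximal point algorithm for maximal monotone operators in Hilbert space, \emph{SIAM J. Optim.} 14 (2004), 773--782.

\bibitem{AA} F. Alvarez and H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, \emph{Set-Valued Anal.} 9 (2001), 3--11.

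\bibitem{AC} H. Attouch and A. Cabot, Convergence of a relaxed inertial proximal algorithm for maximally monotone operators, \emph{Math. Program.} 184 (2020), 243--287.

\bibitem{BC} H. H. Bauschke and P. L. Combettes, \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}, 2nd ed., Springer, 2017.

\bibitem{BBL} R. Benguria, H. Brezis and E. H. Lieb, The Thomas--Fermi--von Weizs\"acker theory of atoms and molecules, \emph{Comm. Math. Phys.} 79 (1981), 167--180.

\bibitem{CG} P. L. Combettes and L. E. Glaudin, Quasi-nonexpansive iterations on the affine hull of orbits: from Mann's mean value algorithm to inertial methods, \emph{SIAM J. Optim.} 27 (2017), 2356--2380.

\bibitem{Da} G. Dahlquist, G-stability is equivalent to A-stability, \emph{BIT} 18 (1978), 384--401.

\bibitem{MiKM} Q.-L. Dong, J. Huang, X.-H. Li, Y. J. Cho and Th. M. Rassias, MiKM: multi-step inertial Krasnosel'ski\u{\i}--Mann algorithm and its applications, \emph{J. Global Optim.} 73 (2019), 801--824.

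\bibitem{IH} F. Iutzeler and J. M. Hendrickx, A generic online acceleration scheme for optimization algorithms via relaxation and inertia, \emph{Optim. Methods Softw.} 34 (2019), 383--405.

\bibitem{MFP} J. J. Maul\'en, I. Fierro and J. Peypouquet, Inertial Krasnoselskii--Mann iterations, \emph{Set-Valued Var. Anal.} 32 (2024).

\bibitem{MP} Z. Mu and Y. Peng, A note on the inertial proximal point method, \emph{Stat. Optim. Inf. Comput.} 3 (2015), 241--248.

\bibitem{Sa} M. Santamaria, Sharp convergence of extended Douglas--Rachford splitting with variable relaxation, arXiv:2611.29137 (2026).

\bibitem{SILD} Y. Shehu, O. S. Iyiola, X.-H. Li and Q.-L. Dong, Convergence analysis of projection method for variational inequalities, arXiv:2101.09081 (2021).

\bibitem{SS} M. V. Solodov and B. F. Svaiter, A new projection method for variational inequality problems, \emph{SIAM J. Control Optim.} 37 (1999), 765--776.

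\bibitem{Wa} H. S. Wall, \emph{Analytic Theory of Continued Fractions}, Van Nostrand, 1948.

\end{thebibliography}

\end{document}
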